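# Eigenvalue Matching: Optimal Stability to Deformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the eigenvalues of an $n\times n$ matrix can move when they must be paired one to one with those of a perturbed matrix. Inclusion theorems, such as those of Gershgorin and Bauer–Fike, yield a pairing through a continuity argument that loses a factor $2n-1$. We show that the correct loss is of order $\sqrt n$. In particular, if $S$ is normal and $T$ is arbitrary, the eigenvalues of $S$ and $S+T$ can be paired within distance $90\sqrt n\,\|T\|$ in spectral norm, and this order of growth is optimal. We also find the optimal order for perturbations with absolute and relative parts. For normal matrices with spectrum in a prescribed set, the loss is at most logarithmic if the set is porous and of order $\sqrt n$ otherwise. The proofs count eigenvalues with an integral Lipschitz filter, after a change of frequency variable that makes the perturbation relative.

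**Index Terms.** Spectral variation, optimal matching distance, Bauer–Fike theorem, Gershgorin discs, integral Lipschitz filters, Fréchet derivative.

## I. Introduction

A typical inclusion theorem places each eigenvalue of a perturbed matrix within a distance $\delta$ of some eigenvalue of the original one [2]. This does not pair the two spectra, because many perturbed eigenvalues may gather near the same original eigenvalue. The standard remedy, which goes back to Ostrowski [3], follows the eigenvalues along $S+tT$. They cannot leave their connected component of the union of the inclusion discs, so they can be paired within $(2n-1)\delta$; see [4], [5].

Much smaller factors are known in special situations. If both matrices are normal, a pairing exists within an absolute multiple of $\|T\|$ [6]. If $S$ is Hermitian and $T$ is arbitrary, the optimal factor is of order $\log n$ [7], [8]. The Hölder bound with exponent $1/n$ for general matrices also holds with an absolute constant [9].

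For normal $S$ and arbitrary $T$, Sun [10] proved a sharp inequality in Frobenius norm and deduced a pairing within $n\|T\|$ in spectral norm. Later refinements [11], [12] use additional information about the matrices. To our knowledge, all available worst case bounds are linear in $n$, and the true order of growth has remained undetermined. This is the problem that we settle.

Our filter terminology and our model of absolute and relative perturbations come from the analysis of algebraic neural networks by Parada-Mayorga and Ribeiro [1]. They study perturbations $S+T_0+T_1S$ through the Fréchet derivative of a filter $p(S)$. They find that stability to the relative part is governed by $|\lambda p'(\lambda)|$, and that the stable filters are the *integral Lipschitz* ones, for which this quantity is bounded. They do not consider eigenvalue matching. We use one such filter as a device for counting eigenvalues. Our contributions are:

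**(C1)** A matching theorem that replaces $2n-1$ by $45\sqrt n$ whenever the inclusion holds for complex $|t|<2$. It needs no diagonalizability and has a version for relative perturbations (Theorem 3).

**(C2)** Examples showing that the resulting orders are optimal in every $\ell^p$ operator norm (Theorem 4).

**(C3)** A characterization of the sets that can replace the real line in the logarithmic bound for Hermitian matrices (Theorem 5 and Corollary 3).

Two observations lie behind these results.

**(I1)** The trace of an integral Lipschitz low-pass filter counts eigenvalues stably. The counting error is exponentially small in the logarithmic width of the transition band.

**(I2)** The width needed for that band is determined by the area of the inclusion discs. A chain of $n$ discs can have length of order $n\delta$, but the square root of its area is only of order $\sqrt n\,\delta$.

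## II. Spectra and Filters

Throughout, $S$ and $\tilde S$ are complex $n\times n$ matrices with eigenvalues $\lambda_j$ and $\mu_j$, repeated according to algebraic multiplicity. We write $B(z,r)$ for an open disc, $m$ for area, and $\|\cdot\|_p$ for the operator norm on $\ell^p$.

**Definition 1 (Matching Distance).** The optimal matching distance is
$$
\operatorname{md}(S,\tilde S)=\min_{\pi}\max_j|\lambda_j-\mu_{\pi(j)}|,
$$
where $\pi$ ranges over permutations. A *weight with slope* $\eta\in[0,1/4]$ is an $\eta$-Lipschitz function $\omega:\mathbb C\to(0,\infty)$. We denote by $d_\omega$ the path metric with length element $|dz|/\omega(z)$, and by $\operatorname{md}_\omega$ the matching distance in this metric.

A constant weight measures absolute errors. A weight that grows like $|z|$ measures relative errors at high frequencies.

**Definition 2 (Filter).** A filter on an open set $K\subset\mathbb C$ is a holomorphic function $p:K\to\mathbb C$. If the spectrum of $S$ lies in $K$, then $p(S)$ is defined by the holomorphic functional calculus, and $D_p(S)$ denotes the Fréchet derivative of $S\mapsto p(S)$.

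The map $S\mapsto p(S)$ is holomorphic, and $\operatorname{tr}p(S)=\sum_jp(\lambda_j)$ whatever the Jordan structure of $S$.

**Example 1 (Low-Pass Filter).** The filter $q(y)=1/(1+y)$ is integral Lipschitz on the right half plane. For $y=|y|e^{i\theta}$ with $0\le\theta<\pi/2$,
$$
-\operatorname{Im}q(y)=\frac{|y|\sin\theta}{|1+y|^2}=|y\,q'(y)|\sin\theta. \tag{1}
$$
The right hand side is the quantity singled out in [1], multiplied by the relative distance from $y$ to the positive axis.

## III. Perturbations

**Definition 3 (Deformation).** A deformation from $S$ to $\tilde S$ is a holomorphic matrix function $S(t)$ on $|t|<2$ with $S(0)=S$ and $S(1)=\tilde S$. It *stays in* $K$ if all eigenvalues of all $S(t)$ belong to $K$. It is *confined by* a weight $\omega$ if it stays in
$$
K_\omega=\bigcup_{j=1}^nB\big(\lambda_j,\omega(\lambda_j)\big).
$$

The usual inclusion theorems produce confined deformations. Let $S=X\Lambda X^{-1}$ with $\Lambda$ diagonal, fix $1\le p\le\infty$, and put $\kappa=\|X\|_p\|X^{-1}\|_p$. Then $S+tT$ is confined by $\omega$ provided that
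$$
\|G\|_p\le\tfrac12,\qquad G=X^{-1}TX\,\omega(\Lambda)^{-1}. \tag{2}
$$
Indeed, for $z\notin K_\omega$ the diagonal matrix $\omega(\Lambda)(\Lambda-z)^{-1}$ has norm at most one. Hence
$$
X^{-1}(S+tT-z)X=\big(I+tG\,\omega(\Lambda)(\Lambda-z)^{-1}\big)(\Lambda-z)
$$
is invertible for $|t|<2$. This is the argument of [2]; see [13] for its relative form.

**Example 2 (Absolute Perturbations).** For $T\neq0$, condition (2) holds with the constant weight $\omega=2\kappa\|T\|_p$.

**Example 3 (Absolute and Relative Perturbations).** Let $T=T_0+T_1S$ with $\|T_r\|_p\le\varepsilon_r$, $\varepsilon_0>0$ and $\kappa\varepsilon_1\le1/16$. Take $\omega(z)=4\kappa(\varepsilon_0+\varepsilon_1|z|)$, which has slope $\eta=4\kappa\varepsilon_1$. Each part of $T$ contributes at most $1/4$ to $\|G\|_p$, so (2) holds.

## IV. Stability Theorems

### A. Stability of Filters

We first bound the Fréchet derivative of a filter along a deformation.

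**Theorem 1.** *Let a deformation stay in an open set $K$, and let $p$ be a filter on $K$ with $\operatorname{Im}p\le0$. Then*
$$
\big|\operatorname{tr}D_p(S(t))\{S'(t)\}\big|\le\frac{4}{4-|t|^2}\,\big|\operatorname{Im}\operatorname{tr}p(S(t))\big|, \tag{3}
$$
*and consequently*
$$
\big|\operatorname{Re}\operatorname{tr}p(\tilde S)-\operatorname{Re}\operatorname{tr}p(S)\big|\le\frac43\sum_j|\operatorname{Im}p(\lambda_j)|. \tag{4}
$$

*Proof.* See Section V-A.

Only the unperturbed eigenvalues appear on the right of (4). For the filter of Example 1, identity (1) shows that eigenvalues far from the cutoff contribute very little. This gives a counting theorem.

**Theorem 2.** *Let a deformation stay in an open set $K$. Let $h$ be holomorphic on $K$ with $|\operatorname{Im}h|\le\beta$, where $\beta>0$. For all $x\in\mathbb R$ and $\ell>0$,*
$$
\#\{j:\operatorname{Re}h(\mu_j)\le x\}\le\#\{j:\operatorname{Re}h(\lambda_j)<x+\ell\}+\frac83\,n\exp\Big(-\frac{4\ell}{25\beta}\Big). \tag{5}
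$$

*Proof.* See Section V-A.

### B. Stability of Spectra

Repeated use of Theorem 2 leads to our main result.

**Theorem 3.** *If a deformation from $S$ to $\tilde S$ is confined by a weight $\omega$ with slope $\eta$, then*
$$
\operatorname{md}_\omega(S,\tilde S)\le90\,(\sqrt n+\eta n). \tag{6}
$$
*If the weight is a constant $\delta$, then*
$$
\operatorname{md}(S,\tilde S)\le45\sqrt n\,\delta. \tag{7}
$$

*Proof.* See Section V-B.

Both terms in (6) are necessary, even for linear deformations of diagonal matrices.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every $n\ge1$ and $\eta\in[0,1/4]$, with $\omega(z)=1+\eta|z|$, there are $n\times n$ matrices $S$ and $T$ such that $S$ is diagonal, $\|T\omega(S)^{-1}\|_p\le1/2$ for all $1\le p\le\infty$, and*
$$
\operatorname{md}_\omega(S,S+T)\ge c\,(\sqrt n+\eta n).
$$

*Proof.* See the Appendix.

Better bounds hold when the inclusion region is thin. For $0<\alpha<1$, a set $\Sigma\subset\mathbb C$ is *$\alpha$-porous* if every disc of any radius $r$ contains a disc of radius $\alpha r$ disjoint from $\Sigma$. It is *porous* if this holds for some $\alpha$. Lines and circles are porous.

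**Theorem 5.** *(a) If a deformation stays in a bounded open set $K$, then*
$$
\operatorname{md}(S,\tilde S)\le9\sqrt{m(K)/\pi}\,\log(3n).
$$
*(b) If it is confined by a constant $\delta$ and the spectrum of $S$ lies in an $\alpha$-porous set, then*
$$
\operatorname{md}(S,\tilde S)\le540\,\alpha^{-3}\delta\log(3n).
$$

*Proof.* See Section V-C.

### C. Implications for Particular Matrix Models

**Diagonalizable matrices.** The first corollary answers the question raised in the introduction.

**Corollary 1.** *With the notation of Section III,*
$$
\operatorname{md}(S,S+T)\le90\sqrt n\,\kappa\,\|T\|_p,
$$
*and the order $\sqrt n$ is optimal for each $p$. In particular, let $c_n$ be the least constant such that $\operatorname{md}(S,S+T)\le c_n\|T\|_2$ for all normal $S$ and all $T$. Then*
$$
c\sqrt n\le c_n\le90\sqrt n .
$$

*Proof.* Combine Example 2 with (7), and take $\eta=0$ in Theorem 4. ∎

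**Gershgorin discs.** Suppose that all Gershgorin radii of a matrix are at most $\rho$. Take $S$ to be its diagonal and $p=\infty$. Corollary 1 pairs the eigenvalues with the diagonal entries within $90\sqrt n\,\rho$. The order is again optimal: for $\eta=0$, the matrix $S+T$ of Theorem 4 has radii at most $1/2$, and its diagonal entries are within $1/2$ of those of $S$.

**Arbitrary matrices.** Let $\delta(\varepsilon)$ be the largest distance from an eigenvalue of $S+T$ to the spectrum of $S$, over all $\|T\|\le\varepsilon$ in any fixed norm. Applying (7) with $\delta\downarrow\delta(2\|T\|)$ gives
$$
\operatorname{md}(S,S+T)\le45\sqrt n\;\delta(2\|T\|).
$$
Thus every normwise inclusion theorem, including those for defective matrices, has a matching version with loss $45\sqrt n$, at the cost of doubling the size of the perturbation.

**Relative perturbations.** For the perturbation model of [1], each eigenvalue receives its own error bound.

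**Corollary 2.** *Let $\tilde S=S+T_0+T_1S$ with $S$ diagonalizable, $\|T_r\|_p\le\varepsilon_r$ and $\kappa\varepsilon_1\sqrt n\le10^{-3}$. The eigenvalues can be numbered so that*
$$
|\mu_j-\lambda_j|\le520\sqrt n\,\kappa\,(\varepsilon_0+\varepsilon_1|\lambda_j|)\qquad\text{for all }j.
$$

*Proof.* By a limiting argument we may assume $\varepsilon_0>0$ and use Example 3. Then $\eta\sqrt n\le0.004$, so (6) gives a pairing within $d_\omega$-distance $d=90.36\sqrt n$. Along a path of $\omega$-length $s$, the weight grows by at most a factor $e^{\eta s}$. Therefore $|\mu_j-\lambda_j|\le de^{\eta d}\omega(\lambda_j)\le130\sqrt n\,\omega(\lambda_j)$. ∎

The examples of Theorem 4 also have the form $T_0+T_1S$. Write $S=U|S|$ with $U$ diagonal and unitary, and take $T_0=T\omega(S)^{-1}$ and $T_1=\eta T_0U^*$.

**Prescribed spectra.** For a nonempty set $\Sigma\subset\mathbb C$, define $c_n(\Sigma)$ in the same way as $c_n$, with the spectrum of $S$ required to lie in $\Sigma$.

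**Corollary 3.** *If $\Sigma$ is porous, then $c_n(\Sigma)=O(\log n)$. Otherwise $c_n(\Sigma)=c_n$ for every $n$.*

*Proof.* The first claim is Theorem 5(b) with $\delta=2\|T\|_2$. For the second, take any normal $S$ and any $T\ne0$, scaled so that $\|S\|_2\le1/2$. Given $\alpha<1/2$, there is a disc $B(z,r)$ in which every disc of radius $\alpha r$ meets $\Sigma$. Move each eigenvalue of $zI+rS$ by at most $\alpha r$ to obtain a normal matrix $S_1$ with spectrum in $\Sigma$. With $\tilde S_1=zI+r(S+T)$,
$$
c_n(\Sigma)\,r\,(\|T\|_2+\alpha)\ge\operatorname{md}(S_1,\tilde S_1)\ge r\,\big(\operatorname{md}(S,S+T)-\alpha\big).
$$
Dividing by $r$ and letting $\alpha\to0$ gives $c_n(\Sigma)\ge c_n$. The reverse inequality is trivial. ∎

## V. Proof of Theorems

### A. Proof of Theorems 1 and 2

*Proof of Theorem 1.* The function $F(t)=\operatorname{tr}p(S(t))$ is holomorphic on $|t|<2$. It satisfies $\operatorname{Im}F\le0$ and $F'(t)=\operatorname{tr}D_p(S(t))\{S'(t)\}$. If $\operatorname{Im}F$ vanishes somewhere, then $F$ is constant and both claims hold. Otherwise $F$ maps into the open lower half plane, and (3) is the Schwarz–Pick inequality.

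By (3), the distance from $F(0)$ to $F(1)$ in the hyperbolic metric $|dw|/|\operatorname{Im}w|$ is at most
$$
\int_0^1\frac{4\,dt}{4-t^2}=\log3 .
$$
The hyperbolic disc of this radius about $F(0)$ is a Euclidean disc whose center has real part $\operatorname{Re}F(0)$. Its Euclidean radius is $|\operatorname{Im}F(0)|\sinh(\log3)=\frac43|\operatorname{Im}F(0)|$. This proves (4). ∎

*Proof of Theorem 2.* Let $a=16/25$, so that $\tan a<3/4$. Introduce the frequency variable
$$
y(z)=\exp\Big(\frac{a}{2\beta}\big(h(z)-x-\tfrac\ell2\big)+\frac{ia}{2}\Big).
$$
Its argument $\theta$ lies in $[0,a]$. By (1), the filter $p=q\circ y$ satisfies the hypothesis of Theorem 1. Hence
$$
\sum_j\operatorname{Re}p(\mu_j)\le\sum_j\Big(\operatorname{Re}p(\lambda_j)+\tfrac43|\operatorname{Im}p(\lambda_j)|\Big). \tag{8}
$$

Since $\operatorname{Re}y\ge0$, we have $|1+y|\ge\max(1,|y|)$. It follows that
$$
\operatorname{Re}p\ge\max(0,1-|y|),\qquad \operatorname{Re}p+\tfrac43|\operatorname{Im}p|\le\tfrac53|p|\le\frac{5}{3|y|}. \tag{9}
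$$
Moreover, (1) and the inequality $\cos\theta\ge\frac43\sin\theta$ give
$$
1-\operatorname{Re}p=\frac{|y|^2+|y|\cos\theta}{|1+y|^2}\ge\tfrac43|\operatorname{Im}p|. \tag{10}
$$

Let $k$ and $k'$ be the counts on the left and right of (5), and put $\tau=e^{-a\ell/(4\beta)}$. If $\operatorname{Re}h\le x$, then $|y|\le\tau$. By (9), the left side of (8) is therefore at least $k(1-\tau)$.

By (10), every term on the right of (8) is at most one. If $\operatorname{Re}h(\lambda_j)\ge x+\ell$, then $|y|\ge1/\tau$, and by (9) the term is at most $5\tau/3$. Thus $k(1-\tau)\le k'+\frac53n\tau$, which implies (5). ∎

### B. Proof of Theorem 3

We will apply Theorem 2 to holomorphic approximations of a distance function. The next lemma supplies them. Its proof is the classical Hartogs–Rosenthal argument [14] with a weight inserted. Put
$$
\beta(N)=\begin{cases}\sqrt N&\text{if }\omega\text{ is constant},\\ 2(\sqrt N+\eta N)&\text{otherwise.}\end{cases}
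$$

**Lemma 1.** *Let $N\ge1$, and let $E$ be a union of at most $N$ of the discs that form $K_\omega$. Let $\psi:\mathbb C\to\mathbb R$ be locally Lipschitz, with $|\nabla\psi|\le1/\omega$ almost everywhere and $\nabla\psi=0$ almost everywhere on $K_\omega\setminus E$. Then there is a holomorphic function $h$ on $K_\omega$ with $|h-\psi|\le\beta(N)$.*

*Proof.* The Cauchy transform
$$
v(z)=\frac1\pi\int_E\frac{\bar\partial\psi(\zeta)}{z-\zeta}\,dm(\zeta) \tag{11}
$$
is continuous and satisfies $\bar\partial v=\mathbf 1_E\,\bar\partial\psi$ in the sense of distributions. By Weyl's lemma, $h=\psi-v$ is holomorphic on $K_\omega$. Since $\psi$ is real, $|\bar\partial\psi|=|\nabla\psi|/2$, and so
$$
|v(z)|\le\frac1{2\pi}\int_E\frac{dm(\zeta)}{\omega(\zeta)\,|z-\zeta|}. \tag{12}
$$
Comparison with the disc of the same area centered at $z$ gives
$$
\frac1{2\pi}\int_E\frac{dm(\zeta)}{|z-\zeta|}\le\sqrt{m(E)/\pi}. \tag{13}
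$$
If $\omega=\delta$ is constant, then $m(E)\le\pi N\delta^2$, and we obtain $|v|\le\sqrt N$.

For a general weight, we have $\omega\ge(1-\eta)\omega(\lambda_j)$ on the $j$th disc. Hence
$$
\int_E\omega^{-2}\,dm\le\frac{\pi N}{(1-\eta)^2}\le2\pi N .
$$
Define $R$ by $\omega(z)=R(N^{-1/2}+\eta)$, and split the integral in (12) at distance $R$ from $z$.

Where $|\zeta-z|\le R$, we have $\omega(\zeta)\ge RN^{-1/2}$. This region contributes at most $\sqrt N$.

Where $|\zeta-z|>R$, we have $\omega(\zeta)/|z-\zeta|\le\eta+\omega(z)/R=2\eta+N^{-1/2}$. This region contributes at most
$$
\frac{2\eta+N^{-1/2}}{2\pi}\int_E\omega^{-2}\,dm\le2\eta N+\sqrt N .
$$
The two contributions add up to $\beta(N)$. ∎

*Proof of Theorem 3.* As in [6], we verify the condition of Hall's marriage theorem. Fix a nonempty set $J\subset\{1,\dots,n\}$ and define
$$
g(z)=\min_{j\in J}d_\omega(z,\mu_j),\qquad \Phi(r)=|J|-\#\{j:g(\lambda_j)\le r\}.
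$$
The deficit $\Phi$ is integer valued and nonincreasing, with $\Phi(0)\le n$. By Hall's theorem, both (6) and (7) follow if $\Phi(45\beta(n))\le0$ for every $J$.

The function $g$ is locally Lipschitz with $|\nabla g|\le1/\omega$ almost everywhere. Every point of the $j$th disc is within $d_\omega$-distance $b$ of $\lambda_j$, where $b=1$ for a constant weight and $b=4/3$ otherwise. In both cases $b\le\beta(N)$ for $N\ge1$.

*Step 1: reducing the deficit.* Suppose that $r\ge0$ and $\Phi(r)\le N$, where $1\le N\le n$. Put
$$
\beta=\beta(N),\qquad \ell=\frac{25}{4}\,\beta\log\frac{128\,n}{3N},\qquad r'=r+2b+2\beta+\ell .
$$
We claim that $\Phi(r')\le N/16$.

We may assume $\Phi(r')>0$. The number of indices with $r<g(\lambda_j)\le r'$ is then $\Phi(r)-\Phi(r')\le N$. Let $E$ be the union of the corresponding discs, and let
$$
\psi=\min\{\max\{g,\,r+b\},\,r'-b\}.
$$
The gradient of $\psi$ vanishes almost everywhere outside the set $\{r+b<g<r'-b\}$. Any disc that meets this set has a center with $r<g(\lambda_j)<r'$, so it is one of the discs of $E$. Lemma 1 therefore gives a holomorphic $h$ on $K_\omega$ with $|h-\psi|\le\beta$. In particular, $|\operatorname{Im}h|\le\beta$.

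Apply Theorem 2 with $x=r+b+\beta$. For $j\in J$ we have $\psi(\mu_j)=r+b$, so $\operatorname{Re}h(\mu_j)\le x$. If $\operatorname{Re}h(\lambda_j)<x+\ell$, then $\psi(\lambda_j)<x+\ell+\beta=r'-b$, so $g(\lambda_j)<r'$. Inequality (5) now yields
$$
\Phi(r')\le\frac83\,n\exp\Big(-\frac{4\ell}{25\beta}\Big)=\frac N{16}.
$$

*Step 2: summing the widths.* Start at $r=0$ and apply Step 1 with $N_i=16^{-i}n$ for $i=0,1,\dots$, as long as $N_i\ge1$. After the last step $\Phi<1$, and hence $\Phi\le0$.

Since $b\le\beta(N_i)\le4^{-i}\beta(n)$, the final radius is at most
$$
\beta(n)\sum_{i\ge0}4^{-i}\Big(4+\frac{25}{4}\log\frac{128}{3}+\frac{25}{4}\,i\log16\Big)
\le\beta(n)\Big(\frac43\cdot27.5+\frac49\cdot17.4\Big)<45\,\beta(n).
$$
This completes the proof. ∎

### C. Proof of Theorem 5

Fix $J$ as above, and now let $g$ be the Euclidean distance to $\{\mu_j:j\in J\}$. In case (b), let $K=\bigcup_jB(\lambda_j,\delta)$.

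Suppose that some holomorphic $h$ satisfies $|h-g|\le\beta$ on $K$. Apply Theorem 2 with $x=\beta$ and $\ell=\frac{25}4\beta\log(3n)$. The error term is $8/9<1$, so at least $|J|$ eigenvalues satisfy $g(\lambda_j)<2\beta+\ell$. If the same $\beta$ works for every $J$, Hall's theorem gives
$$
\operatorname{md}(S,\tilde S)\le2\beta+\ell\le9\beta\log(3n).
$$

For (a), use (11) with $\psi=g$ and $E=K$. By (13) we may take $\beta=\sqrt{m(K)/\pi}$.

For (b), we improve the decay of the Cauchy kernel by placing poles outside $K$, as in the approximation schemes of Mergelyan and Vitushkin [14]. Porosity provides points $a_j\in B(\lambda_j,2\delta/\alpha)$ at distance at least $2\delta$ from the spectrum of $S$. These points are at distance at least $\delta$ from $K$.

For $\zeta\in K$, let $a(\zeta)=a_j$, where $j$ is the first index with $\zeta\in B(\lambda_j,\delta)$. Then $|\zeta-a(\zeta)|\le R:=3\delta/\alpha$. Writing $a=a(\zeta)$, replace the kernel in (11) by
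$$
k(z,\zeta)=\frac1{z-\zeta}-\frac1{z-a}-\frac{\zeta-a}{(z-a)^2}=\frac{1}{z-\zeta}\Big(\frac{\zeta-a}{z-a}\Big)^2 .
$$
This changes $v$ by a rational function with no poles in $K$, so $h=g-v$ is still holomorphic on $K$.

For $z\in K$ we always have $|k|\le(R/\delta)^2/|z-\zeta|$. When $|z-\zeta|\ge2R$ we also have $|k|\le4R^2/|z-\zeta|^3$. Therefore
$$
|v(z)|\le\frac1{2\pi}\int_K|k(z,\zeta)|\,dm(\zeta)\le2R\,(R/\delta)^2+2R\le60\,\alpha^{-3}\delta .
$$
Taking $\beta=60\alpha^{-3}\delta$ proves (b). ∎

## VI. Discussion

Complex values of $t$ are essential. The matrices $(1-t)\operatorname{diag}(0,1,\dots,n-1)$, for $0\le t\le1$, have all their eigenvalues within $1/2$ of the initial spectrum, yet the matching distance between the endpoints is $n-1$. No argument based on continuity alone can therefore improve the linear factor. Schwarz lemmas for holomorphically varying finite sets have been studied before [15]. Our use of the Schwarz lemma differs in that the function to which it is applied is designed from the geometry of the inclusion region.

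The tension between stability and selectivity described in [1] appears here as a limit on the transition band. Inequality (10) requires $y$ to remain in a narrow sector. Lemma 1 achieves this with a band of width about $\sqrt N\,\delta$ when the band meets $N$ discs. A single filter would give the bound $\sqrt n\log n$. The logarithm disappears because a small positive deficit forces the next band to contain few eigenvalues, so the next filter can be more selective.

The bounds of [1] also contain a factor that can be as large as $\sqrt n$, which measures the misalignment of eigenvectors. No such factor enters Theorem 1, because that theorem concerns traces. The $\sqrt n$ in Theorem 3 comes from area.

## VII. Conclusions

We showed that passing from eigenvalue inclusion to eigenvalue matching costs a factor of order $\sqrt n$, and that this order cannot be reduced in the Bauer–Fike and Gershgorin theorems. With a relative component of slope $\eta$, the optimal order is $\sqrt n+\eta n$. Spectra in a porous set admit a logarithmic bound.

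Our numerical constants are not optimal. In particular, Corollary 1 improves on the factor $n$ of [10] only for $n>8100$, and we do not determine whether $c_n/\sqrt n$ converges. We also leave open the corresponding problem for joint spectra of commuting matrices, where a linear deformation need not preserve commutativity.

## Appendix: Proof of Theorem 4

The construction is a smooth version of Berg's gradual exchange technique [16], which is a standard tool for approximating normal operators by nilpotent ones [17]. For $p=2$ and $\eta=0$, a lower bound of the same order also follows by applying [18] to a weighted shift. We give a direct construction that covers all $p$ and $\eta$.

*Construction.* Let $\gamma=1/200$, and take integers $L,M\ge2$ with
$$
L\ge\min\{M,\,1/(\gamma\eta)\}, \tag{14}
$$
where $1/0=\infty$. Define $w_1=0$ and $w_{j+1}=w_j+\gamma\,\omega(w_j)$, and put $W=\operatorname{diag}(w_1,\dots,w_M)$. Then
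$$
w_j/\omega(w_j)\le\min\{\gamma M,1/\eta\}\le\gamma L. \tag{15}
$$

Let $P_1$ and $P_2$ be the $M\times M$ permutation matrices of $(1\,2)(3\,4)\cdots$ and $(2\,3)(4\,5)\cdots$. Their product $P_2P_1$ is the $M$-cycle $1\to3\to5\to\cdots\to4\to2\to1$.

Obtain $W_r$ from $W$ by replacing both entries of each pair exchanged by $P_r$ with the smaller of the two. Then $W_r$ commutes with the projection $\Pi_r=(I-P_r)/2$, and $e^{i\pi\Pi_r}=P_r$. On $[0,1]$, set
$$
u(x)=\frac{6L}{L^2-1}\,x(1-x).
$$
This function satisfies $\sum_{l=0}^{L-1}u(l/L)=1$, $|u|\le2/L$ and $|u'|\le8/L$.

Define a continuous $4$-periodic matrix function $A$ by the following formulas for $0\le x\le1$:
$$
\begin{aligned}
A(x)&=e^{i\pi u(x)\Pi_1}W_1, & A(1+x)&=(1-x)W_1+xW_2,\\
A(2+x)&=e^{i\pi u(x)\Pi_2}W_2, & A(3+x)&=(1-x)W_2+xW_1 .
\end{aligned}
$$
On sequences $(\xi_l)$ in $\mathbb C^M$ indexed by $l\in\mathbb Z/4L\mathbb Z$, let
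$$
(S\xi)_{l+1}=W\xi_l,\qquad(\tilde S\xi)_{l+1}=A(l/L)\,\xi_l,\qquad T=\tilde S-S .
$$
We express these operators in the discrete Fourier basis with respect to $l$. In this basis $S$ is diagonal, with eigenvalues $w_je^{2\pi ik/(4L)}$.

*Size of the perturbation.* The operator $T\omega(S)^{-1}$ is multiplication by $H(l/L)$ followed by the cyclic shift, where
$$
H(x)=(A(x)-W)\,\omega(W)^{-1}.
$$
The matrix $H(x)$ is tridiagonal. The entries of $(W_r-W)\omega(W)^{-1}$ lie in $[-\gamma,0]$, and $e^{i\pi u\Pi_r}-I=(e^{i\pi u}-1)\Pi_r$. Together with (15), this shows that each entry $f$ of $H$ has supremum and Lipschitz constant at most $13\gamma$.

By the Cauchy–Schwarz inequality and Parseval's identity, the Fourier coefficients of such a $4$-periodic function satisfy
$$
\sum_k|\hat f(k)|\le\sup|f|+\tfrac2{\sqrt3}\operatorname{Lip}(f)\le29\gamma .
$$
In the Fourier basis, multiplication by $f(l/L)$ is a circulant whose absolute row and column sums are at most $\sum_k|\hat f(k)|$. The cyclic shift becomes a diagonal unitary matrix. Hence
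$$
\|T\omega(S)^{-1}\|_p\le87\gamma<\tfrac12
$$
for $p=1$ and $p=\infty$, and by interpolation for all $p$.

*Motion of the spectrum.* The product of the matrices $A(l/L)$ over one period is
$$
\Delta_2\,P_2W_2^L\,\Delta_1\,P_1W_1^L=P_2P_1\Delta,
$$
where $\Delta_1$, $\Delta_2$ and $\Delta$ are diagonal. The matrix $\Delta$ is singular because $W_1$ is. Since $P_2P_1$ is an $M$-cycle, $(P_2P_1\Delta)^M=(\det\Delta)I=0$. Thus $\tilde S$ is nilpotent.

On the other hand, $w_M$ is an eigenvalue of $S$. Therefore
$$
\operatorname{md}_\omega(S,\tilde S)\ge\int_0^{w_M}\frac{ds}{1+\eta s}\ge\frac{\gamma(M-1)}{1+\gamma\eta}\ge\frac{\gamma M}{4}.
$$
Adding zero blocks to $S$ and $T$ gives the same conclusions in every dimension $n\ge4LM$.

*Choice of parameters.* For $n\ge16$, take $L=M=\lfloor\sqrt n/2\rfloor$. This gives a lower bound of order $\sqrt n$. For $n<16$, the pair $S=0$, $T=I/2$ does the same.

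If $\eta>0$, consider also $L=\lceil1/(\gamma\eta)\rceil$. When $n\ge8L$, the choice $M=\lfloor n/(4L)\rfloor\ge\gamma\eta n/16$ satisfies (14) and gives a lower bound of order $\eta n$. When $n<8L$, we have $\eta n\le16/\gamma$, so the first bound already suffices. Taking the better of the two examples proves the theorem. ∎

## References

[1] A. Parada-Mayorga and A. Ribeiro, "Algebraic neural networks: Stability to deformations," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[2] F. L. Bauer and C. T. Fike, "Norms and exclusion theorems," *Numer. Math.*, vol. 2, 1960.

[3] A. Ostrowski, "Über die Stetigkeit von charakteristischen Wurzeln in Abhängigkeit von den Matrizenelementen," *Jahresber. Deutsch. Math.-Verein.*, vol. 60, 1957.

[4] G. W. Stewart and J.-G. Sun, *Matrix Perturbation Theory*. Academic Press, 1990.

[5] R. Bhatia, *Perturbation Bounds for Matrix Eigenvalues*. SIAM, 2007.

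[6] R. Bhatia, C. Davis, and A. McIntosh, "Perturbation of spectral subspaces and solution of linear operator equations," *Linear Algebra Appl.*, vol. 52/53, 1983.

[7] W. Kahan, "Spectra of nearly Hermitian matrices," *Proc. Amer. Math. Soc.*, vol. 48, 1975.

[8] A. Schönhage, "Arbitrary perturbations of Hermitian matrices," *Linear Algebra Appl.*, vol. 24, 1979.

[9] R. Bhatia, L. Elsner, and G. Krause, "Bounds for the variation of the roots of a polynomial and the eigenvalues of a matrix," *Linear Algebra Appl.*, vol. 142, 1990.

[10] J.-G. Sun, "On the variation of the spectrum of a normal matrix," *Linear Algebra Appl.*, vol. 246, 1996.

[11] W. Li and W. Sun, "The perturbation bounds for eigenvalues of normal matrices," *Numer. Linear Algebra Appl.*, vol. 12, 2005.

[12] X. Xu and C.-S. Zhang, "New perturbation bounds for the spectrum of a normal matrix," *J. Math. Anal. Appl.*, vol. 455, 2017.

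[13] S. C. Eisenstat and I. C. F. Ipsen, "Three absolute perturbation bounds for matrix eigenvalues imply relative bounds," *SIAM J. Matrix Anal. Appl.*, vol. 20, 1998.

[14] T. W. Gamelin, *Uniform Algebras*. Prentice-Hall, 1969.

[15] A. Nokrane and T. Ransford, "Schwarz's lemma for algebroid multifunctions," *Complex Variables Theory Appl.*, vol. 45, 2001.

[16] I. D. Berg, "On approximation of normal operators by weighted shifts," *Michigan Math. J.*, vol. 21, 1974.

[17] D. A. Herrero, *Approximation of Hilbert Space Operators, Vol. I*. Pitman, 1982.

[18] I. Kachkovskiy and Y. Safarov, "Distance to normal elements in C\*-algebras of real rank zero," *J. Amer. Math. Soc.*, vol. 29, 2016.
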